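\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Smartest Mining:\\ Optimal Idling against the Difficulty Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a proof of work miner that holds a share $x$ of the mining power and whose fixed costs are a fraction $y$ of its total costs. Goren and Spiegelman showed that idling in every other epoch is profitable when $y<x(1-x)$, and that partial idling can do better. We optimize over all mining schedules in their deterministic model. When the other miners stay at full power, we find the optimal profit in closed form. It is positive exactly when $y<x$.

This barrier can be crossed when the other miners react to the difficulty. If their power falls linearly with the difficulty, with slope $\eta<1$, and $X=x/(1-\eta^2)\le 1/2$, then a profitable schedule exists exactly when
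\[
y<\max\Big\{\frac{x}{1+\eta},\ \frac{X(1-X)}{(1+\eta X)^2}\Big\}.
\]
With 10\% fixed costs and $\eta=0.9$, a share of 3\% suffices.

Finally, suppose that all miners are strategic, all have $y>0$, and none holds more than $3-2\sqrt2\approx17\%$ of the power. We construct a pure Nash equilibrium in which all idling takes place in the same alternate epochs. As the ratios $y/x$ tend to zero, the active power in these epochs tends to $\sqrt2-1\approx41\%$ of capacity, however small the miners are.
\end{abstract}

\section{Introduction}

Proof of work (PoW) coins such as Bitcoin~\cite{Nak} pay for their security with electricity. Miners buy the electricity, the coin repays them with rewards, and security arguments assume that the miners keep their machines running. To hold the reward rate steady, the coin sets the difficulty of each epoch according to the power it observed in the epoch before. A miner that switches off therefore saves electricity now and also makes the next epoch cheaper.

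Goren and Spiegelman~\cite{GS} turned this observation into two strategies. A \emph{smart} miner is idle in every other epoch, and a \emph{smarter} miner idles only part of its power in those epochs. Let $x$ be the miner's share of the power and $y$ the fixed fraction of its costs. Their main result is that smart mining beats honest mining when $y<x(1-x)$. Their formula for smarter mining extends this range to $y<x$. Both conditions are sufficient conditions for particular schedules, and both assume that the other miners never change their power. In this paper we allow every schedule, and we consider three kinds of behavior for the other miners.

We begin with \emph{passive} miners, as in~\cite{GS}. Theorem~\ref{thm:passive} gives the optimal profit for all $x$ and $y$, and shows that no schedule gains when $y\ge x$. Smarter mining with an explicit idle fraction is optimal for $x\le1/3$. For every larger $x$ there are costs at which it is strictly beaten.

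We then turn to \emph{responsive} miners, who are small and run their machines whenever a hash earns more than it costs. They join when the difficulty is low, which raises the next difficulty and drives others out. A large miner can time its idling to reinforce this oscillation. Theorem~\ref{thm:resp} gives the exact threshold for a linear response of slope $\eta<1$, provided that $x\le(1-\eta^2)/2$. With 10\% fixed costs, the example in~\cite{GS} uses a 12\% miner, and against passive miners no schedule works at 10\% or below. With $\eta=0.9$, a 3\% miner profits. For nonlinear responses with Lipschitz constant below $1$, we find the threshold to first order as $x\to0$.

The consequences for security are largest when all miners are \emph{strategic}. Theorem~\ref{thm:eq} constructs a pure Nash equilibrium for arbitrary shares up to $3-2\sqrt2$ and arbitrary $y_i\in(0,1)$. For example, ten equal miners with 5\% fixed costs switch off more than a third of the coin's power for about 70\% of the time. We also show that, for a single strategic miner, the optimal profit is asymptotically unchanged by random block times when epochs are long, and that a damped adjustment rule removes the amplification caused by linearly responsive miners.

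Strategic mining has been studied widely since the discovery of selfish mining~\cite{ES}. Apart from~\cite{GS}, the closest work is by Fiat, Karlin, Koutsoupias and Papadimitriou~\cite{FKKP}. They find the equilibrium when miners must keep their power constant over time. When power may vary and the miners are not very few, they show that either there is no pure equilibrium or miners stop and restart periodically. Theorem~\ref{thm:eq} proves that a periodic equilibrium exists, in the capacity-constrained formulation of~\cite{GS}. Meamari and Shen~\cite{MS} ask how much power a miner should shut down, and whether newly attracted miners would cancel the benefit. Theorems~\ref{thm:passive} and~\ref{thm:resp} address these questions. The profit of prescribed schedules that alternate between two coins is computed in~\cite{MCJ,GP,DU}.

We take the idea of an elastic supply of power from Noda, Okumura and Hashimoto~\cite{NOH}, who show that it can destabilize Bitcoin's difficulty. We work in the range where the difficulty is stable and the oscillation is forced by one miner. Shibuya et al.~\cite{Shi} show that elastic supply also aggravates selfish mining. Our reduction to two epochs uses the classical exchange argument behind the rearrangement inequality~\cite{HLP}. A related mechanism yields optimal cycles of period two in growth theory~\cite{BN}.

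Section~\ref{sec:pow} recalls the relevant features of PoW, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:rational} treats a single strategic miner. Section~\ref{sec:sec} treats many strategic miners and the security of the coin, and Section~\ref{sec:disc} concludes.

\section{Proof of work overview}
\label{sec:pow}

Our analysis rests on three features of a Bitcoin-like coin.
\begin{itemize}
\item Each hash finds a block with a probability inversely proportional to the difficulty, and each block pays a fixed reward.
\item An epoch is a fixed number $B$ of blocks. When it ends, the difficulty is multiplied by the ratio of the target duration to the observed duration.
\item A miner pays for hardware and premises at all times, but pays for electricity only while hashing.
\end{itemize}
All blocks are published at once, so a miner's only decision is how much power to use. As in~\cite{GS}, we omit the cap on a single difficulty change, and we replace the random number of hashes in an epoch by its mean. Section~\ref{sec:random} restores the randomness.

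\section{Model and Definitions}
\label{sec:model}

We use the model of~\cite{GS}. Units are chosen so that the target duration of an epoch, its total reward, and the total power under honest mining all equal $1$. Epoch $k$ consists of $H_k$ hashes, each paying $1/H_k$. We call $H_k$ the difficulty. If the total active power in epoch $k$ is $r_k$, then its duration and the next difficulty are
\[
t_k=H_k/r_k,\qquad H_{k+1}=H_k/t_k=r_k,\qquad\text{with } H_1=1 .
\]

A miner $p$ owns power $x\in(0,1)$ and pays $c\in(0,1]$ per hash. We write
\[
a=1-x,\qquad y=1-c .
\]
When everyone mines honestly, $p$ has $xy$ per time unit left after electricity. Under the zero-profit assumption of~\cite{GS} this equals its fixed cost, so $y$ is the fixed fraction of its total cost. If honest mining has a positive margin, then $y$ includes the margin and nothing below changes.

In epoch $k$ the miner idles $\delta_k\in[0,x]$ and mines with power $q_k=x-\delta_k$. Its revenue minus electricity is $q_k(1-cH_k)/r_k$. Subtracting $xy\,t_k$ gives its excess profit in the epoch, and averaging over time gives its \emph{gain}:
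\begin{equation}\label{eq:E}
E_k=\frac{q_k(1-H_k)-y\delta_kH_k}{r_k},\qquad
\text{gain}=\limsup_{K\to\infty}\frac{\sum_{k\le K}E_k}{\sum_{k\le K}t_k}.
\end{equation}
This is the utility of~\cite{GS}, measured from the honest state. A \emph{strategy} is any sequence $(q_k)$. Our upper bounds hold for every sequence, so they also cover adaptive and randomized behavior. They cover changes of power inside an epoch too, since only the time average $q_k$ enters the formulas.

In Section~\ref{sec:rational} the other miners supply power $S(H)$ at difficulty $H$, so that $r_k=S(H_k)+q_k$. We assume that $S$ is nonincreasing and $\eta$-Lipschitz for some $\eta\in[0,1)$, that $S(1)=a$, and that
\[
X\triangleq\frac{x}{1-\eta^2}<1 .
\]
Passive miners correspond to $S\equiv a$ and $\eta=0$. A decreasing $S$ describes miners with various electricity prices, each too small to affect the difficulty.

Let $I=[1-X,\,1+\eta X]$. For $H\in I$ we have $1-X\le S(H)\le 1+\eta X-x$. Hence all $H_k$ and $r_k$ lie in $I$, and the durations $t_k$ are bounded away from $0$ and $\infty$.

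\section{Rational Mining}
\label{sec:rational}

We first compute the gain of strategies of period two and show when nothing else can do better. We then optimize against passive and against responsive miners.

\subsection{Two-Epoch Mining}

Suppose that $p$ alternately idles $\delta$ and $\delta'$. Since $S$ is a contraction, the total powers in the two kinds of epochs converge to the unique solution $(l,h)\in I^2$ of
\[
l=S(h)+x-\delta,\qquad h=S(l)+x-\delta' .
\]
We call such a pair a \emph{cycle}. We allow $l=h$.

\paragraph{Profit of a cycle.}
The epoch with power $l$ has difficulty $h$ and lasts $h/l$. The epoch with power $h$ has difficulty $l$ and lasts $l/h$. By~\eqref{eq:E}, the gain is $N/(l^2+h^2)$, where
\begin{equation}\label{eq:N}
N=l\big[(x-\delta')(1-l)-y\delta' l\big]+h\big[(x-\delta)(1-h)-y\delta h\big].
\end{equation}

\paragraph{Arbitrary strategies.}
To compare a strategy with a target gain $u$, put $\lambda=xy+u$. Then $E_k-ut_k=F(H_k,r_k)$, where
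\begin{equation}\label{eq:F}
F(H,r)=1-cH-\frac{\varphi(H)}{r},\qquad \varphi(H)=S(H)(1-cH)+\lambda H .
\end{equation}
A cycle has gain at most $u$ exactly when $F(l,h)+F(h,l)\le0$.

\begin{lemma}\label{lem:two}
Suppose that $S$ is constant or that $\varphi$ is nonincreasing on $I$. If no cycle has gain above $u$, then no strategy has gain above $u$.
\end{lemma}

\begin{proof}
It suffices to bound $\sum_{k\le K}F(H_k,H_{k+1})$ from above, independently of $K$.

\emph{Closing the execution.} Fix $q_1,\dots,q_K$. The composition of the maps $H\mapsto S(H)+q_k$ is a contraction of $I$, so it has a fixed point. Starting there gives an execution with the same powers $q_k$, with $H'_{K+1}=H'_1$, and with $|H'_k-H_k|\le\eta^{k-1}|I|$. The function $F(H,S(H)+q)$ is Lipschitz in $H\in I$, uniformly in $q$. So the sums for the two executions differ by at most a constant. We may therefore assume $H_{K+1}=H_1$, and we show that the sum is then at most $0$.

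\emph{Exchanging.} Let $\varphi$ be nonincreasing. Call a pair $(H,r)$ feasible if $0\le r-S(H)\le x$, and consider the $K$ feasible pairs $(H_k,H_{k+1})$. Suppose that two pairs $(H,r)$ and $(H',r')$ have $H<H'$ and $r<r'$. Then
\[
S(H')\le S(H)\le r<r'\le S(H')+x\le S(H)+x,
\]
so $(H,r')$ and $(H',r)$ are feasible too. Replacing the old pairs by these changes the sum by
\[
\big(\varphi(H)-\varphi(H')\big)\big(1/r-1/r'\big)\ge0 .
\]
Each exchange strictly decreases $\sum Hr$, so the process stops.

The first coordinates and the second coordinates form the same multiset $z_1\le\dots\le z_K$. The final pairs are therefore $(z_j,z_{K+1-j})$ for $j=1,\dots,K$. Each is feasible together with its reverse, so each is a cycle. The final sum is
\[
\tfrac12\sum_{j}\big[F(z_j,z_{K+1-j})+F(z_{K+1-j},z_j)\big]\le0 .
\]

\emph{Constant supply.} Here $\varphi(H)=a+(\lambda-ac)H$, and only the case $\lambda>ac$ remains. The AM--GM inequality gives $\sum_kH_k/H_{k+1}\ge K$. So the sum is at most $\sum_kF(H_k,H_k)$. This is at most $0$, because $(H,H)$ is a cycle for every $H\in I=[a,1]$.
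\end{proof}

\subsection{Smartest Mining}

Let the other miners be passive, and suppose first that $x>y$. There are two candidates for the optimum.

\paragraph{Alternating.}
Smarter mining is the cycle with $h=1$ and $l\in[a,1]$. By~\eqref{eq:N}, its gain is
\begin{equation}\label{eq:smarter}
\frac{(1-l)(xl-y)}{1+l^2}.
\end{equation}
The derivative in $l$ has the sign of $(x+y)(1-l^2)-2(x-y)l$. This expression decreases for $l>0$ and vanishes at
\[
l_0=\frac{\sqrt{2(x^2+y^2)}-(x-y)}{x+y}\in(0,1).
\]
The best choice is thus $l=\max\{l_0,a\}$, and it gains
\[
u_{\rm alt}=
\begin{cases}
\sqrt{\dfrac{x^2+y^2}{2}}-\dfrac{x+y}{2} & \text{if } l_0\ge a,\\[2ex]
\dfrac{x\,\big(x(1-x)-y\big)}{1+(1-x)^2} & \text{if } l_0<a .
\end{cases}
\]

\paragraph{Holding back.}
Alternatively, $p$ can keep the total power at a constant $s$, as in the static games of~\cite{FKKP,AW}. Its gain is $(s-a)(1/s-c)-xy$. This is largest at $s_0=\sqrt{a/c}$, where it equals
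\[
u_{\rm flat}=(1-\sqrt{ac})^2-xy=\big(\sqrt{1-y}-\sqrt{1-x}\big)^2 .
\]

\begin{theorem}\label{thm:passive}
Let the other miners be passive.
\begin{enumerate}
\item If $x\le y$, no strategy has positive gain.
\item If $x>y$, the maximum gain over all strategies is $\max\{u_{\rm alt},u_{\rm flat}\}>0$.
\item If $y<x\le1/3$, then $u_{\rm alt}>u_{\rm flat}$. If $x>1/3$, then $u_{\rm flat}>u_{\rm alt}$ for all $y<x$ close enough to $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be the claimed optimum, which is $0$ if $x\le y$, and let $\kappa=ac-\lambda$. By Lemma~\ref{lem:two} we need only consider cycles $a\le l\le h\le1$. Write $l=s/z$, $h=sz$ and $v=z+1/z$, where $1\le z\le a^{-1/2}$ and $az\le s\le1/z$. Then
\begin{equation}\label{eq:sv}
F(l,h)+F(h,l)=2-v\,(cs+a/s)+\kappa(v^2-2).
\end{equation}
The convex function $cs+a/s$ is smallest at $s_0=\sqrt{a/c}$, and $s_0\ge\sqrt a\ge az$. For fixed $z$, the best $s$ is therefore $\min\{s_0,1/z\}$.

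The choice $s=1/z$ means $h=1$, and such a cycle has gain~\eqref{eq:smarter}. If $x\le y$, then $s_0\ge1$, so this is the only case. Since~\eqref{eq:smarter} is then at most $0$, part~1 follows.

If $x>y$, we must also consider $s=s_0$ and $1\le z\le1/s_0$. With $\rho=\sqrt{ac}$, the right side of~\eqref{eq:sv} becomes
\[
2-2\rho v+\kappa(v^2-2).
\]
This is convex in $v$ if $\kappa\ge0$, and decreasing if $\kappa<0$. So its maximum is at $z=1$, which is holding back, or at $z=1/s_0$, where $h=1$. It is at most $0$ at both points, which proves part~2.

For part~3, take $u=u_{\rm flat}$ instead. Then $\kappa=2\rho-1$, and the last display factors as
\[
(v-2)\big((2\rho-1)(v+2)-2\rho\big).
\]
If $y<x\le1/3$, then $\rho>2/3$, so this is positive for all $v>2$. Hence the cycle with $z=1/s_0$, which has $h=1$, gains more than $u_{\rm flat}$. On the other hand, as $y\uparrow x$ we have $l_0\to1$ and
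\[
u_{\rm alt}\sim\frac{(x-y)^2}{8x},\qquad u_{\rm flat}\sim\frac{(x-y)^2}{4(1-x)} .
\]
The second is larger when $x>1/3$.
\end{proof}

For example, at $x=0.45$ and $y=0.4$ the optimum is about 48\% above the best smarter mining strategy.

\subsection{Resonant Mining}

Now let the other miners respond linearly:
\begin{equation}\label{eq:lin}
S(H)=a+\eta(1-H)\quad\text{for } H\in I .
\end{equation}
Put $\theta=x/(1+\eta)=(1-\eta)X$. The cycle with idle powers $(\delta,\delta')$ is given by
\begin{equation}\label{eq:cyc}
1-l=\frac{\delta-\eta\delta'}{1-\eta^2},\qquad 1-h=\frac{\delta'-\eta\delta}{1-\eta^2}.
\end{equation}

\paragraph{Holding back.}
If $\delta=\delta'$, the difficulty settles at $H=1-\delta/(1+\eta)$, and the gain is
\begin{equation}\label{eq:flat}
\frac{\delta}{H}\Big(\frac{x-\delta}{1+\eta}-yH\Big).
\end{equation}
This is positive for small $\delta$ when $y<\theta$. Here the response works against $p$, because others replace part of the power it withdraws.

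\paragraph{Alternating.}
If $\delta=x$ and $\delta'=0$, then $l=1-X$ and $h=1+\eta X$, so
\begin{equation}\label{eq:res}
N=x\big[X(1-X)-y(1+\eta X)^2\big].
\end{equation}
Now some of the others leave together with $p$. It gives up power $x$, but the difficulty falls by $X$.

\begin{theorem}\label{thm:resp}
Assume~\eqref{eq:lin} with $0\le\eta<1$ and $X=x/(1-\eta^2)\le1/2$. Some strategy has positive gain if and only if
\[
y<y^*\triangleq\max\Big\{\frac{x}{1+\eta},\ \frac{X(1-X)}{(1+\eta X)^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Sufficiency follows from~\eqref{eq:flat} and~\eqref{eq:res}. For a fixed strategy, each $E_k$ is nonincreasing in $y$. So for necessity we may take $y=y^*$, and then $y\le X\le1/2$.

We apply Lemma~\ref{lem:two} with $u=0$. The function $\varphi$ is convex on $I$, since $\varphi''=2\eta c$. At the right end of $I$,
\[
\varphi'(1+\eta X)=-1+X(1+\eta^2)+y(1-\eta-2\eta^2X)\le-1+\frac{1+\eta^2}{2}+\frac{1-\eta}{2}\le0 .
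\]
So $\varphi$ is nonincreasing on $I$. It remains to prove $N\le0$ for all $(\delta,\delta')\in[0,x]^2$.

By~\eqref{eq:N} and~\eqref{eq:cyc}, $N$ is a symmetric polynomial in $(\delta,\delta')$ of degree at most three. On a segment where $\delta+\delta'$ is constant, it is therefore an affine function of $(\delta-\delta')^2$. Its maximum there is at the midpoint or at the ends. By symmetry, three cases remain.

\emph{Case $\delta=\delta'$.} In~\eqref{eq:flat} we have $(x-\delta)/(1+\eta)=\theta-(1-H)\le\theta H\le yH$.

\emph{Case $\delta'=0<\delta$.} Put $d=1-l\in(0,X]$, so that $h=1+\eta d$ and $\delta=(1-\eta^2)d$. The quantity $\xi=d/h$ increases with $d$, and it satisfies $1/h=1-\eta\xi$ and $l/h=1-(1+\eta)\xi$. Hence
\[
\frac{N}{\delta h^2}=\frac{X(l-\eta h)}{h^2}+\frac{\eta d}{h}-y
=X(1-\eta\xi)\big(1-\eta-(1+\eta)\xi\big)+\eta\xi-y .
\]
This is convex in $\xi$. At $\xi=0$ it equals $\theta-y\le0$, and at $d=X$ it is at most $0$ by~\eqref{eq:res}.

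\emph{Case $\delta=x$.} Write $\delta'=sx$ with $s\in[0,1]$, and put $h_0=1+\eta X$. Then $d=1-l=X(1-\eta s)$ and $h=h_0-sX$, and
\[
N=x\big[(1-s)\,d(1-d)-ysl^2-yh^2\big].
\]
Since $d\le X\le1/2$, we have $d(1-d)\le X(1-X)\le yh_0^2$. Since $2X\le h_0$, we have $h^2\ge h_0^2-2sXh_0\ge(1-s)h_0^2$. Thus $N\le0$.
\end{proof}

At $\eta=0$ the two terms of $y^*$ are $x$ and $x(1-x)$, the two conditions obtained from~\cite{GS}. A weak response can make $y^*$ smaller than $x$, but a strong one can make it much larger. With 10\% fixed costs, a 6\% miner profits at $\eta=0.8$ and a 3\% miner profits at $\eta=0.9$. Moreover, $X=1/3$ gives $y^*>1/8$ for every $\eta<1$. So for $y\le1/8$ the share $x=(1-\eta^2)/3$ suffices, and this share tends to $0$ as $\eta\to1$.

For small miners, linearity is not needed.

\begin{proposition}\label{prop:small}
Let $S(H)=1-x+\sigma(H)$, where $\sigma$ is a fixed nonincreasing function with Lipschitz constant below $1$, with $\sigma(1)=0$, and with a derivative $\sigma'(1)=-\eta_0$. As $x\to0$, the supremum of the values $y$ for which some strategy has positive gain is $(1+o(1))\,x/(1-\eta_0^2)$.
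\end{proposition}

\begin{proof}
All estimates are uniform over epochs and strategies. We have $H_k,r_k=1+O(x)$. Put $d_k=1-r_k$ and $d_0=0$. Then $d_k=\delta_k-\eta_kd_{k-1}$, where $0\le\eta_k=\eta_0+o(1)$. The positive and negative parts satisfy
\[
d_k^+\le\delta_k+\eta_kd_{k-1}^-,\qquad d_k^-\le\eta_kd_{k-1}^+ .
\]
Summing gives $\sum_{k\le K}d_k^+\le(1+o(1))\sum_{k\le K}\delta_k/(1-\eta_0^2)$. By~\eqref{eq:E},
\[
\sum_{k\le K}E_k\le\Big((1+o(1))\frac{x}{1-\eta_0^2}-(1-o(1))\,y\Big)\sum_{k\le K}\delta_k ,
\]
which gives the upper bound. For the lower bound, take the cycle $(\delta,\delta')=(x,0)$. The same recursion gives $1-l=(1+o(1))x/(1-\eta_0^2)$, and $N=x[l(1-l)-yh^2]$.
\end{proof}

\subsection{Random Block Times}
\label{sec:random}

Now let blocks in epoch $k$ arrive as a Poisson process with rate $B/H_k$ per hash. Each block pays $1/B$, the epoch ends after $B$ blocks, and $H_{k+1}=H_k/t_k$. The miner may change its power at any moment, based on everything it has seen. We define the gain as in~\eqref{eq:E}, using expected profit and expected duration.

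\begin{proposition}\label{prop:random}
Suppose in addition that $S$ is bounded and bounded away from $0$ on $(0,\infty)$. As $B\to\infty$, the gain of every fixed sequence $(q_k)$, and the supremum of the gain over all adaptive strategies, are within $O(B^{-1/2})$ of their deterministic values. The constant depends only on $x$, $y$ and $S$.
\end{proposition}

\begin{proof}
Epoch $k$ takes $G_kH_k$ hashes, where $G_k$ is an average of $B$ independent unit exponentials and is independent of the earlier epochs. Both $\mathbb E|G_k-1|$ and $\mathbb E|1/G_k-1|$ are $O(B^{-1/2})$. Let $q_k$ be the time average of the miner's power, and let $r_k=S(H_k)+q_k$. Then $t_k=G_kH_k/r_k$ and $H_{k+1}=r_k/G_k$. By optional stopping, the miner's expected reward in the epoch is $\mathbb E[q_kt_k/H_k]$.

Run the deterministic model on the same random powers: $\hat H_1=1$ and $\hat H_{k+1}=S(\hat H_k)+q_k\in I$. Then
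\[
|H_{k+1}-\hat H_{k+1}|\le\eta|H_k-\hat H_k|+r_k|1/G_k-1| ,
\]
so $\mathbb E|H_k-\hat H_k|=O(B^{-1/2})$ uniformly in $k$.

The expected duration and the expected revenue minus electricity both have the form $\mathbb E[G_k\psi(H_k,q_k)]$, with $\psi=H/(S(H)+q)$ and $\psi=q(1-cH)/(S(H)+q)$ respectively. Since $\hat H_k\in I$, there is a constant $C$ such that in both cases
\[
|G_k\psi(H_k,q_k)-\psi(\hat H_k,q_k)|\le C\,G_k|H_k-\hat H_k|+C\,|G_k-1| .
\]
The right side has expectation $O(B^{-1/2})$, because $G_k$ is independent of $(H_k,\hat H_k)$. Deterministic durations are bounded below, so the claim about fixed sequences follows. It implies the lower bound on the supremum.

For the upper bound, let $u$ be the deterministic supremum. Every closed execution has $\sum F\le0$, since repeating its powers is a strategy. By the closing step of Lemma~\ref{lem:two}, $\sum_{k\le K}F(\hat H_k,\hat H_{k+1})$ is bounded above by one constant for all $K$ and all sample paths. Taking expectations and using the last display bounds the gain by $u+O(B^{-1/2})$.
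\end{proof}

\section{Coin Security and the Best Response of the Other Miners}
\label{sec:sec}

Now let $n\ge2$ strategic miners own all the power. Miner $p_i$ has share $x_i$ and cost parameter $y_i\in(0,1)$, where $\sum_ix_i=1$. Each miner chooses a sequence of powers. By Theorem~\ref{thm:passive}, honest mining by everyone is a Nash equilibrium exactly when $x_i\le y_i$ for all $i$. We look for an equilibrium that also covers the remaining cases.

\paragraph{Odd and even epochs.}
Suppose that everyone mines fully in odd epochs. Let $L$ be the total power in an even epoch when $p_i$ mines fully there. If $p_i$ idles $\delta$ in even epochs, then by~\eqref{eq:N} its gain is
\[
f(\delta)=\frac{x_i\,l(1-l)-y_i\delta}{1+l^2},\qquad l=L-\delta .
\]
The derivative $f'(\delta)$ has the sign of $x_i(l^2+2l-1)-y_i(1+l^2+2l\delta)$. This is the sign of $g_i(l)-\delta$, where
\[
g_i(l)=\frac{x_i}{2y_i}\Big(l+2-\frac1l\Big)-\frac12\Big(l+\frac1l\Big).
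\]
The function $g_i$ is increasing on $(0,1]$. Define $\Delta_i(l)=\min\{x_i,\max\{0,g_i(l)\}\}$.

\paragraph{Consistency.}
Put $\beta=\sqrt2-1$, so that $\beta^2+2\beta-1=0$ and $\beta^2=3-2\sqrt2$. The function $l+\sum_i\Delta_i(l)$ is continuous and strictly increasing on $(0,1]$. It equals $l$ for $l\le\beta$, and it is at least $1$ at $l=1$. So there is a unique $l^*\in(\beta,1]$ with
\begin{equation}\label{eq:lstar}
l^*+\sum_i\Delta_i(l^*)=1 .
\end{equation}
Since $g_i(1)=x_i/y_i-1$, we have $l^*<1$ exactly when $x_i>y_i$ for some $i$.

\begin{theorem}\label{thm:eq}
Suppose that $x_i\le3-2\sqrt2$ and $0<y_i<1$ for all $i$. Let each $p_i$ mine with power $x_i$ in odd epochs and with power $x_i-\Delta_i(l^*)$ in even epochs. This profile is a pure Nash equilibrium: no miner can raise its gain by any other strategy, periodic or not.
\end{theorem}

\begin{proof}
Fix a miner and drop its index. Put $L=l^*+\Delta(l^*)\in(\beta,1]$. The others supply $a=1-x$ in odd epochs and $L-x>\beta-\beta^2$ in even epochs.

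We may assume $y\le x$. Indeed, $\Delta(l^*)=0$ for every $y\ge x$, because $l^2+2l-1\le1+l^2$. By~\eqref{eq:E}, the gain of full power does not depend on $y$, while the gain of any deviation is nonincreasing in $y$. So, with the other schedules held fixed, the case $y=x$ implies the case $y>x$.

\emph{Step 1: idling in even epochs only.} The function $g(L-\delta)-\delta$ is strictly decreasing in $\delta$. By the definition of $\Delta$, it follows that $f$ attains its maximum on $[0,x]$ at $\Delta(l^*)$. Call this maximum $u$. It is the miner's gain in the profile. Since $f(0)\ge0$ and $l(1-l)/(1+l^2)\le\beta/2$ for all $l$,
\begin{equation}\label{eq:u}
0\le 2u\le\beta x .
\end{equation}

\emph{Step 2: all deviations of period two.} Let the miner idle $\delta$ in even epochs and $\delta'$ in odd epochs, so that $l=L-\delta$ and $h=1-\delta'$. With $N$ as in~\eqref{eq:N}, put
\[
D(\delta,\delta')=N-u(l^2+h^2),\qquad \Gamma=cL-y-2x-2u .
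\]
Step~1 gives $D(\delta,0)\le0$. We claim that $D\le0$ on all of $[0,x]^2$. Expanding gives
\begin{align}
D(\delta,\delta')-D(\delta,0)&=\delta'\big[h(x-\delta)+(y\delta+u)(1+h)-l(1-cl)\big],\label{eq:A}\\
D(\delta,x)-D(0,x)&=\delta\big[(yx+u)(L+l)-a(1-ca)\big],\label{eq:B}\\
D(s,0)-D(0,s)&=s(1-L)\,\Gamma,\label{eq:C}\\
(\partial_\delta-\partial_{\delta'})^2D&=4(cL-y-x-u)-2c(\delta+\delta')\ \ge\ 4\Gamma .\label{eq:D}
\end{align}

Suppose first that $\Gamma\ge0$. By~\eqref{eq:D}, $D$ is convex on each segment where $\delta+\delta'$ is constant. So it suffices to check the four sides of the square. The side $\delta'=0$ is Step~1, and the side $\delta=0$ follows from~\eqref{eq:C}. For the other two sides, note that
\[
2(yx+u)\le x(2x+\beta)\le x(1-x),
\]
by~\eqref{eq:u} and $3\beta^2+\beta<1$. On the side $\delta=x$ we have $l=L-x\in[x,1-x]$, so $l(1-cl)\ge x(1-x)$. Then~\eqref{eq:A} gives $D(x,\delta')\le D(x,0)\le0$. Likewise $a(1-ca)\ge x(1-x)$, so~\eqref{eq:B} gives $D(\delta,x)\le D(0,x)\le0$.

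Suppose next that $\Gamma<0$. Then $cL<(3+\beta)\beta^2=1-\beta$. If $L>1-\beta$, this gives $L(1-cL)\ge\beta(1-\beta)$. If $\beta<L\le1-\beta$, the same bound follows from $L(1-cL)\ge L(1-L)$. In both cases
\[
L(1-cL)\ge\beta(1-\beta)=(1+\beta)\beta^2\ge x+2u .
\]
Now use $h\le1$ and $l(1-cl)=L(1-cL)-\delta+c\delta(2L-\delta)$. The bracket in~\eqref{eq:A} is at most
\[
\big[x+2u-L(1-cL)\big]+\delta\big[2y-c(2L-\delta)\big].
\]
The first term is at most $0$. So is the second, since $c(2L-\delta)\ge(1-\beta^2)(2\beta-\beta^2)>2\beta^2\ge2y$. Hence $D(\delta,\delta')\le D(\delta,0)\le0$, and the claim holds.

\emph{Step 3: all deviations.} Put $\lambda=xy+u$. If the others supply $b\in\{a,L-x\}$ in epoch $k$, then
\[
E_k-ut_k=1-cH_k-\frac{b}{r_k}+(cb-\lambda)\frac{H_k}{r_k}.
\]
The last coefficient is positive, since $cb-\lambda\ge(1-\beta^2)(\beta-\beta^2)-\beta^4-\beta^3/2>0$.

Let $h_1,l_1,\dots,h_m,l_m$ be the total powers in the first $2m$ epochs. Replace $H_1$ by $l_0\triangleq l_m$, which changes $\sum_k(E_k-ut_k)$ by at most a constant. The only terms that depend on the order of the $h_j$ and of the $l_j$ are now positive multiples of $\sum_jl_{j-1}/h_j$ and $\sum_jh_j/l_j$. By the rearrangement inequality, both sums are largest when the $l$'s in increasing order are matched to the $h$'s in decreasing order. Under this common matching, each pair $(l,h)$ contributes $D(L-l,1-h)/(lh)$, which is at most $0$ by Step~2. So the partial sums of $E_k-ut_k$ are bounded above, and the gain is at most $u$.
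\end{proof}

The constant $3-2\sqrt2$ cannot be raised for this profile. Take $x_1\in(\beta^2,\beta)$, fix a small $y_1$, and let all other $y_i$ tend to $0$. Then $l^*\to\beta$, and eventually $\Delta_1(l^*)=0$. For $p_1$, the bracket in~\eqref{eq:A} at $\delta=\delta'=0$ tends to $(1+\beta)(x_1-\beta^2)-y_1\beta^2>0$. So $p_1$ prefers to idle a little in odd epochs.

\paragraph{Coin security.}
In this equilibrium the even epochs last $1/l^*$ and the odd epochs last $l^*$. The active power is therefore $l^*$ for a fraction $1/(1+l^{*2})$ of the time. An outside attacker with more power than $l^*$ outpaces the active miners in these epochs.

For $n\ge6$ equal miners with $y_i=\gamma/n$ and $0<\gamma<1$, equation~\eqref{eq:lstar} reads
\[
l^2+2l-1=\gamma\Big(1+l^2+\frac{2l(1-l)}{n}\Big).
\]
With $n=10$ and 5\% fixed costs, this gives $l^*\approx0.654$ for about 70\% of the time. One smart miner of the same size would leave the power at $0.9$. As $n\to\infty$ with $\gamma$ fixed,
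\[
l^*\to\frac{\sqrt{2-\gamma^2}-1}{1-\gamma}<1 ,
\]
so the loss of power does not vanish with the size of the miners.

For arbitrary shares, $l^*\to\sqrt2-1$ as $\max_iy_i/x_i\to0$. To see this, fix $l>\beta$. Eventually $\Delta_i(l)=x_i$ for all $i$, and then~\eqref{eq:lstar} forces $l^*<l$. In the limit, the coin runs on about 41\% of its capacity for about 85\% of the time.

\paragraph{Other adjustment rules.}
We return to one strategic miner facing the supply~\eqref{eq:lin}. The second term of $y^*$ comes from the difficulty overshooting its honest value. Smoothing is a familiar remedy for unstable difficulty (see~\cite{NOH}). Here it achieves the best threshold among all rules that track a constant mining power.

\begin{proposition}\label{prop:damp}
Assume~\eqref{eq:lin}, and keep the reward per epoch fixed.
\begin{enumerate}
\item Consider any adjustment rule under which every constant power $q$ drives $H_k$ to the solution of $H=S(H)+q$. If $y<x/(1+\eta)$, some strategy has positive gain.
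\item Consider the rule $H_{k+1}=(1-\alpha)H_k+\alpha H_k/t_k$ with $0<\alpha\le1/(1+\eta)$. It has the property in part~1, and if $y\ge x/(1+\eta)$, no strategy has positive gain.
\end{enumerate}
\end{proposition}

\begin{proof}
Part~1 follows from~\eqref{eq:flat}. For part~2, put $e_k=1-H_k$. Then $r_k=1+\eta e_k-\delta_k$ and
\[
e_{k+1}=\big(1-\alpha(1+\eta)\big)e_k+\alpha\delta_k .
\]
This gives the convergence property, and $0\le e_k\le\theta$ by induction. Since $e_k+yH_k\ge y\ge\theta$,
\[
E_k=\frac{xe_k-\delta_k(e_k+yH_k)}{r_k}\le\theta\,\frac{(1+\eta)e_k-\delta_k}{r_k}=\theta(1-t_k).
\]
By concavity of the logarithm,
\[
\ln(H_{k+1}/H_k)=\ln(1-\alpha+\alpha/t_k)\ge-\alpha\ln t_k\ge\alpha(1-t_k).
\]
Hence $\sum_{k\le K}E_k\le(\theta/\alpha)\ln H_{K+1}\le0$.
\end{proof}

The choice $\alpha=1/2$ works for every $\eta<1$, so the coin does not need to know $\eta$.

\section{Discussion}
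\label{sec:disc}

Against passive miners, a share above $y$ is both necessary and sufficient for profitable idling, and one of two simple schedules is always optimal. The behavior of the other miners can change this picture considerably. If they follow the current revenue, a much smaller miner may profit. If they plan ahead, they can idle together without any agreement to enforce, and the loss of power can far exceed the share of any one of them.

Some cases remain open. We do not determine the exact threshold for $X>1/2$, or whether a pure equilibrium always exists when some share exceeds $3-2\sqrt2$. Theorem~\ref{thm:eq} concerns schedules indexed by the epoch, and we do not claim that the equilibrium is unique or subgame perfect. Proposition~\ref{prop:random} is asymptotic in $B$. Finally, the values of $\eta$ in our examples are illustrative. Applying Theorem~\ref{thm:resp} to a real coin requires measuring how its mining power responds to the difficulty.

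\end{document}
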